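\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Query Complexity of Sampling Gaussian Mixtures\\ from Their Unnormalized Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

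\begin{document}
\maketitle

\begin{abstract}
Samplers based on Stochastic Localization are designed for multi-modal targets, but their general polynomial guarantees presuppose an accurate denoiser. We determine the cost of sampling without this assumption for arbitrary mixtures of unit-variance Gaussians, the class on which the theory of the SLIPS sampler is built. If the means lie in a shell $r\le\|z\|\le R$ of $\R^d$ and $\Gamma=(R^2-r^2)/2$, the optimal number of value and gradient queries is $\exp(\Theta(d\log(1+\Gamma/d)))$, up to a polynomial in $R$ and the inverse accuracy. Every mixture with means on a sphere can therefore be sampled in polynomial time, whatever the number of components, including mixtures on which parallel tempering with local moves is exponentially slow. For means in a ball of radius $\sqrt d$, every algorithm needs $e^{\Omega(d)}$ queries. This holds although the density is an entire function, and even if each query returns all derivatives up to order $\Omega(d)$ exactly.
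\end{abstract}

\section{Introduction}

We study how many evaluations of a potential $f$ and its gradient are needed to draw one sample from a multi-modal density $\pi\propto e^{-f}$ on $\R^d$. For well-conditioned log-concave targets the answer is subpolynomial in $d$ \cite{openai}, though larger than any power of $\log d$ \cite{zhou}. For general smooth targets it is exponential \cite{hezhang}. Between these extremes lie the Gaussian mixtures $\pi=\mu*\cN(0,I_d)$ with compactly supported $\mu$. They are the usual benchmark for multi-modal samplers, and they are the subject of this work.

Two kinds of guarantees are known for Markov chains on this class. If the means lie in a ball of radius $R$, the Poincar\'e and log-Sobolev constants are $e^{O(R^2)}$ \cite{bardet,ccn}, and two distant modes already make them exponentially large. Simulated tempering removes the exponential dependence on $R$. Its guarantee is polynomial in the inverse of the smallest mixture weight, which is at least the number of components \cite{glr}.

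Diffusion-based samplers \cite{slips,rdmc,zod} aim to do better by following the Stochastic Localization process \cite{eldan}. Its drift is a posterior mean, called the denoiser. Grenioux et al.\ \cite{slips} justify their SLIPS algorithm on the class above, when $R$ is of order one. Kellermann \cite{kellermann} shows for a much larger class that $\widetilde O(d/\varepsilon^2)$ steps give total variation (TV) error $\varepsilon$, provided that the initialization and the denoiser estimates are accurate. He asks for a control of the estimates that is not exponential in $d$. Given a denoiser oracle, the number of steps is now well understood: $\widetilde O(\sqrt d)$ calls suffice \cite{settling}, and this is optimal for inexact oracles \cite{xunprice}. What remains is the cost of obtaining the denoiser from $f$.

Existing lower bounds do not settle this question. They hide a mode by changing the potential in a small region \cite{hezhang,glr}, or by allowing the oracle to err \cite{xunprice}. A Gaussian mixture is an entire function, so each component affects the exact answer at every point. Such information can be used. For example, Prony's method recovers a mixture of $\ell$ Gaussians from $2\ell$ queries, however far apart they are.

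\paragraph{Contributions.}
We determine the query complexity of sampling Gaussian mixtures with means in a shell $r\le\|z\|\le R$, for all radii and all dimensions $d\ge3$. The bounds match up to a constant in the exponent and a polynomial factor. The exponent depends on the radii only through $R^2-r^2$. The upper bounds come from two Stochastic Localization samplers and count every evaluation of $f$. The lower bound covers all adaptive randomized algorithms with exact oracles. It answers the question of \cite{kellermann} negatively, in the generality of that paper, for every possible estimator. We also show that sampling a mixture of $\ell$ Gaussians takes $\ell^{1-o(1)}$ queries in the worst case, almost as many as learning it.

\paragraph{Outline.}
Section \ref{sec:sl} introduces the model and the samplers. Section \ref{sec:main} states the main results and explains their proofs. Section \ref{sec:constant} examines the constant in the exponent, and Section \ref{sec:tempering} gives the comparison with tempering. We conclude in Section \ref{sec:conclusion}. All proofs are in the Appendix.

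\paragraph{Notation.}
Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a measure $\nu$ and a function $p$, we write $\nu(p)=\int p\,d\nu$.

\section{Stochastic Localization for Gaussian mixtures}\label{sec:sl}

\subsection{Targets and oracles}

For $0\le r\le R$, let $\cG_d(r,R)$ be the set of measures $\pi=\mu*\cN(0,I_d)$, where $\mu$ is any probability measure on $\{z:r\le\|z\|\le R\}$. A known center and a known common covariance are covered by an affine change of variables. We set
\begin{equation}\label{eq:parameters}
 \Gamma\coloneqq\frac{R^2-r^2}{2},\qquad \cE\coloneqq d\log\Big(1+\frac{\Gamma}{d}\Big).
\end{equation}

A query at $x$ returns $f(x)$ and $\nabla f(x)$, where $f$ equals $-\log\pi$ up to an unknown additive constant. Algorithms are measurable, randomized and adaptive, and they know $d,r,R$ and the accuracy $\varepsilon$. We write $Q_\varepsilon(d,r,R)$ for the least $N$ such that some algorithm makes at most $N$ queries on every run and has TV error at most $\varepsilon$ for every target in $\cG_d(r,R)$.

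We also use two variants. An oracle \emph{of order $q$} returns all derivatives of $f$ at $x$ up to order $q$. An \emph{$\eta$-accurate} oracle returns a value and a gradient that are fixed measurable functions of $x$, each within distance $\eta$ of the truth.

\subsection{The observation process}

Let $Z\sim\mu$, let $B$ be an independent Brownian motion, and put
\[
 Y_t\coloneqq tZ+B_t,\qquad m_t(y)\coloneqq\E[Z\mid Y_t=y],\qquad 0\le t\le1.
\]
Then $Y_0=0$ and $Y_1\sim\pi$. We use two standard facts, see \cite[Appendix C]{kellermann}. The process $m_t(Y_t)$ is a martingale in the filtration of $Y$, and
\begin{equation}\label{eq:sde}
 dY_t=m_t(Y_t)\,dt+d\bar B_t
\end{equation}
for a Brownian motion $\bar B$ in that filtration.

This is the SLIPS process on another time scale. With $X=Y_1$, the difference $Y_t-tX$ is a Brownian bridge independent of $X$. Hence $Y_t/(1-t)=sX+W_s$, where $s=t/(1-t)$ and $W$ is a Brownian motion independent of $X$. The SLIPS denoiser is $\E[X\mid Y_t]=Y_t+(1-t)m_t(Y_t)$.

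\subsection{Two samplers}

The oracle gives access to
\[
 \Lambda(y)\coloneqq\tfrac12\|y\|^2-f(y)=\log\int e^{\ip yz-\|z\|^2/2}\,\mu(dz)+\text{const}
\]
and to $g\coloneqq\nabla\Lambda$. For the probability measures $\nu_y(dz)\propto e^{\ip yz-\|z\|^2/2}\mu(dz)$, we have
\begin{equation}\label{eq:tilt}
 e^{\Lambda(y+w)-\Lambda(y)}=\int e^{\ip wz}\,\nu_y(dz),\qquad g(y)=\int z\,\nu_y(dz).
\end{equation}
Put $a(z)\coloneqq(\|z\|^2-r^2)/2$, which lies in $[0,\Gamma]$ on the shell. Bayes' formula gives
\begin{equation}\label{eq:denoiser}
 m_t(y)=\frac{\int z\,e^{(1-t)a(z)}\,\nu_y(dz)}{\int e^{(1-t)a(z)}\,\nu_y(dz)}.
\end{equation}
If $r=R$, then $a=0$ and $m_t(y)=y-\nabla f(y)$ for every $t$. A single query then returns the exact denoiser. The disappearance of quadratic tilts on a sphere is familiar from Stochastic Localization for spin systems \cite{ams}.

Our first sampler, Algorithm \ref{alg:reject}, uses the drift $g$ also when $r<R$, and corrects the error by rejecting whole paths. Rejection with a Girsanov weight goes back to Beskos and Roberts \cite{beskos}. It is efficient here because the quantity that governs this weight in continuous time is $\frac12(\Delta\Lambda+\|\nabla\Lambda\|^2)=\frac12\int\|z\|^2\,d\nu_y$, which varies by at most $\Gamma$.

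\begin{algorithm}[ht]
\caption{Stochastic Localization with path rejection}\label{alg:reject}
\begin{algorithmic}
\STATE {\bfseries Input:} $R$, number of steps $K$, number of attempts $J$. Set $h=1/K$.
\FOR{$j=1$ {\bfseries to} $J$}
\STATE Set $y_0=0$
\STATE For $k=0,\dots,K-1$, draw $y_{k+1}\sim\cN(y_k+hg(y_k),hI_d)$
\STATE Set $S=\Lambda(y_K)-\Lambda(0)-\sum_{k<K}\big(\ip{g(y_k)}{y_{k+1}-y_k}-\frac h2\|g(y_k)\|^2\big)$
\STATE With probability $\min\{1,e^{S-R^2/2-2}\}$, output $y_K$ and stop
\ENDFOR
\STATE Output $0$
\end{algorithmic}
\end{algorithm}

Our second sampler is meant for $d\le\Gamma$. It approximates $e^{(1-t)a(z)}$ on the shell by a sum $\varphi_t(z)=\sum_i\beta_ie^{\ip{w_i}z}$, whose coefficients do not depend on $\mu$. By \eqref{eq:tilt}, inserting $\varphi_t$ into \eqref{eq:denoiser} gives the computable estimate
\begin{equation}\label{eq:estimator}
 \hat m_t(y)=\frac{\sum_i\beta_i\,e^{\Lambda(y+w_i)}\,g(y+w_i)}{\sum_i\beta_i\,e^{\Lambda(y+w_i)}}.
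\end{equation}
The sampler is the Euler scheme for \eqref{eq:sde} with this drift.

\section{Query complexity in TV distance}\label{sec:main}

\subsection{Main results}

Recall $\Gamma$ and $\cE$ from \eqref{eq:parameters}.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $0\le r\le R$ and $0<\varepsilon\le0.9$. Then
\[
 Q_\varepsilon(d,r,R)\le C\,e^{7\cE}\Big(\frac{1+R}{\varepsilon}\Big)^4,
 \qquad\text{and}\qquad
 Q_\varepsilon(d,r,R)\ge e^{c\,\cE}\quad\text{if }\Gamma\ge C.
\]
The lower bound also holds for oracles of any order $q\le c\min\{d,\Gamma\}$.
\end{theorem}

The exponent is of order $\Gamma$ when $d\ge\Gamma$. In this regime the following sharper upper bound is free of the dimension.

\begin{theorem}\label{thm:reject}
Let $0<\varepsilon<1$, and run Algorithm \ref{alg:reject} with
\[
 K=\big\lceil 8192\,(1+R)^4\log(8/\varepsilon)\big\rceil,\qquad J=\big\lceil 2e^{\Gamma+2}\log(2/\varepsilon)\big\rceil.
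\]
For every $\pi\in\cG_d(r,R)$, its TV error is at most $\varepsilon$. It makes at most $Ce^{\Gamma}(1+R)^4\log^2(2/\varepsilon)$ queries, with $O(d)$ further operations per query. The same holds with any $\eta$-accurate oracle, provided $\eta\le\varepsilon/(20(1+R))$.
\end{theorem}

In particular, the running time is polynomial for every mixing measure on a sphere, such as an arbitrary measure on $\{-1,1\}^d$. For balls the situation is the opposite.

\begin{corollary}\label{cor:slips}
Let $d\ge C$. Sampling every target in $\cG_d(0,\sqrt d)$ to TV error $0.9$ requires $e^{cd}$ queries. Moreover, suppose that an estimator $\hat m_t(y)$ uses at most $N$ queries per call and satisfies
\[
 \E\|\hat m_t(Y_t)-m_t(Y_t)\|^2\le1
\]
for all $t\in[0,1)$ and all targets in this class. Then $N\ge e^{cd}$.
\end{corollary}

\begin{remark}
These targets satisfy $\E\|X-\E X\|^2\le2d$ for $X\sim\pi$. They also satisfy $\|\nabla\log\pi\|_{L^2(\pi)}^2\le d$, because $\nabla\log\pi(Y_1)=-\E[B_1\mid Y_1]$. These are the conditions on the target under which \cite{kellermann} obtains $\widetilde O(d/\varepsilon^2)$ steps. Under them, no choice of starting time, inner Markov chain or estimator makes the total cost of SLIPS subexponential.
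\end{remark}

The same method gives the dependence on the number of components.

\begin{corollary}\label{cor:components}
In any dimension, $2\ell$ queries suffice to sample exactly from every mixture of at most $\ell$ unit-variance Gaussians. For $\ell\ge C$, TV error $0.9$ requires $\ell e^{-C\sqrt{\log\ell}}$ queries. This holds already for $d=\lceil\sqrt{\log\ell}\rceil$ and means of norm at most $e^{C\sqrt{\log\ell}}$.
\end{corollary}

\subsection{Proof strategy}

The upper bound in Theorem \ref{thm:main} combines Theorem \ref{thm:reject} with a guarantee for the second sampler.

\begin{lemma}\label{lem:lowdim}
If $d\le\Gamma$ and $0<\varepsilon<1$, then $Q_\varepsilon(d,r,R)\le C\,(40\,\Gamma/d)^d\,((1+R)/\varepsilon)^4$.
\end{lemma}

All our lower bounds for exact oracles come from the next Lemma, which turns a spherical code into a hard family of mixtures.

\begin{lemma}\label{lem:code}
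Let $\cV\subset\R^n$ consist of $M\ge10^5$ points of equal norm, and suppose that
\begin{equation}\label{eq:separation}
 \|v-v'\|^2\ge4\log M+\log\log M+11\qquad\text{for all distinct }v,v'\in\cV.
\end{equation}
Suppose that an algorithm makes at most $N$ queries of order $q$ and has TV error at most $0.9$ for every mixture with means in $\cV+\cV$. Then $N\binom{n+q}{q}>10^{-5}M$.
\end{lemma}

The right-hand side of \eqref{eq:separation} is at most $6\log M$.

To see the idea, note that the oracle evaluates the Laplace transform of $\nu=e^{-\|z\|^2/2}\mu$ and its derivatives. We give $\nu$ one atom at $2v$ for an unknown $v\in\cV$, and atoms of comparable random weight on
\[
 A\coloneqq\{v'+v'':v',v''\in\cV,\ v'\ne v''\}.
\]
The point $2v$ has larger norm than every point of $A$, so it carries almost all the mass of $\mu$. A sampler must therefore find $v$.

The answers of the oracle are the integrals $\nu(p)$, where $p$ ranges over the span $W$ of the functions $z^\alpha e^{\ip xz}$ with $x$ a query point and $|\alpha|\le q$. Exact arithmetic allows arbitrary cancellations inside $W$. We control them using only that $W$ is invariant under translations. Say that $W$ \emph{exposes} $v$ if some $p\in W$ satisfies
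\[
 p(2v)^2>10^{-3}\sum_{z\in A}p(z)^2.
\]

\begin{lemma}\label{lem:exposure}
A finite-dimensional, translation-invariant space $W$ of real functions on $\R^n$ exposes at most $1001\dim W$ points of $\cV$.
\end{lemma}

As long as $v$ is not exposed, the random weights on $A$ conceal the atom at $2v$.

\begin{remark}
The ingredients have precedents. Spheres are used to separate $2v$ from the sums $v'+v''$ in Behrend's construction \cite{behrend}. The low rank of matrices $p(v+v')$ is central to \cite{clp}. Translation invariance is used to bound exponential sums pointwise in \cite{borwein,emm}. The chain rule argument for adaptive Gaussian measurements is standard in adaptive sensing \cite{acd}.
\end{remark}

\section{The constant in the exponent}\label{sec:constant}

In high dimension the constants of Theorem \ref{thm:main} can be made explicit. On thin shells, Algorithm \ref{alg:reject} has the best possible exponent among all algorithms that tolerate small errors in the oracle.

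\begin{theorem}\label{thm:constant}
Fix $0<\varepsilon\le0.9$, and let $\Gamma\to\infty$ with $d/\Gamma\to\infty$ and $\log R=o(\Gamma)$.
\begin{enumerate}
\item[(a)] For exact oracles,
\[
 (1-o(1))\min\Big\{\frac\Gamma2,\frac{R^2}{8}\Big\}\le\log Q_\varepsilon(d,r,R)\le(1+o(1))\,\Gamma.
\]
\item[(b)] Suppose also that $r/R\to1$, $0<\eta\le\varepsilon/(20(1+R))$ and $\log(1/\eta)=o(\Gamma)$. Then the optimal number of queries to an arbitrary $\eta$-accurate oracle is $e^{(1+o(1))\Gamma}$.
\end{enumerate}
\end{theorem}

The two exponents in (a) differ by a factor of $2$ when $r\ge R/\sqrt2$, and by at most $4$ in general. We do not close this gap.

\section{Stochastic Localization vs.\ tempering}\label{sec:tempering}

Table \ref{tab:comparison} compares the available guarantees. Unlike the other two, ours is polynomial on spheres for arbitrary radius and arbitrary weights.

\begin{table}[ht]
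\centering
\caption{Query bounds on $\cG_d(r,R)$ at constant accuracy, with $w_{\min}$ the smallest weight.}\label{tab:comparison}
\begin{tabular}{ll}
\toprule
\textbf{Method}&\textbf{Queries}\\
\midrule
Langevin dynamics, via \cite{ccn}&$e^{O(R^2)}\,\mathrm{poly}(d)$\\
Simulated tempering \cite{glr}&$\mathrm{poly}(d,R,1/w_{\min})$\\
Algorithm \ref{alg:reject}&$O\big(e^{(R^2-r^2)/2}(1+R)^4\big)$\\
\bottomrule
\end{tabular}
\end{table}

The difference is not an artifact of the analysis. The following target has a bottleneck that persists at every temperature, a mechanism known from \cite{woodard}.

\begin{proposition}\label{prop:tempering}
Let $\|u\|=\sqrt d$, and let $\mu$ be the equal mixture of $\delta_u$ and the uniform measure on the sphere of radius $\sqrt d$. Put $\chi(x)=\ip xu/(\|x\|\|u\|)$ and $\theta=1/100$. Then $\pi(\chi>2\theta)\to1/2$ as $d\to\infty$. For $d\ge C$ and every $\beta\in(0,1]$, the probability measure with density proportional to $\pi^\beta$ gives mass at most $e^{-cd}$ to $\{\theta\le\chi\le2\theta\}$.
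\end{proposition}

Consider parallel tempering with $n$ replicas at arbitrary inverse temperatures in $(0,1]$, one of them equal to $1$. Assume that its moves within a temperature are local, in the sense that they change $\chi$ by at most $\theta$. The event that an odd number of replicas satisfy $\chi>2\theta$ has stationary probability $1/2+o(1)$. Swaps do not affect this event. A local move affects it only if a replica starts or ends in the bottleneck, which has stationary probability at most $2ne^{-cd}$. The conductance is thus $O(ne^{-cd})$. Algorithm \ref{alg:reject} samples the same target with $O(d^2\log^2(2/\varepsilon))$ queries.

\section{Conclusion}\label{sec:conclusion}

The worst-case cost of sampling a Gaussian mixture from its unnormalized density is governed by the spread of the squared norms of its means. Stochastic Localization attains the optimal exponent up to a constant factor, and runs in polynomial time when the spread is logarithmic.

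Our upper bounds have two limitations. Both samplers need to know the shell. The estimator \eqref{eq:estimator} also relies on large cancellations, so Lemma \ref{lem:lowdim} is a statement about exact queries and does not provide a numerically stable method.

\newpage
\appendix

\section*{Organization of the Appendix}

Appendix \ref{app:main} derives the main results from the auxiliary statements, and then proves the upper bounds and the lower bound. Appendix \ref{app:constant} proves Theorem \ref{thm:constant}. Appendix \ref{app:tempering} proves Proposition \ref{prop:tempering}.

\section{Proofs of the main results}\label{app:main}

\subsection{Proofs of Theorem \ref{thm:main} and its Corollaries}

We will embed hard families in higher dimensions as follows. Appending a fixed vector $b$ to every mean turns the potential $f(x)$ into $f(x)+\frac12\|x'-b\|^2$. A query of any order to the new potential can be answered with one such query to $f$. Projecting the output does not increase the TV error. Lower bounds therefore pass to the enlarged family.

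\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\Gamma\le d$, then $\cE\ge\Gamma\log2$, and Theorem \ref{thm:reject} gives the upper bound. If $\Gamma\ge d$, then $\cE\ge d\log2$, so $d\log(40\Gamma/d)\le7\cE$, and Lemma \ref{lem:lowdim} gives it.

For the lower bound, put $x_0=10^{48}$ and assume $\Gamma\ge x_0$. Define
\[
 n=\min\{d-2,\lfloor\Gamma/x_0\rfloor\}\ge1,\qquad x=\Gamma/n\ge x_0,\qquad M=\lceil x^{n/4}\rceil,
\]
as well as $\rho^2=\Gamma/2$ and $D^2=6\log M\le3n\log x$. Take a maximal $D$-separated subset of the ball of radius $\rho$ in $\R^n$. The balls of radius $D$ around its points cover that ball, so its size is at least
\[
 (\rho/D)^n\ge\big(x/(6\log x)\big)^{n/2}\ge x^{n/4}.
\]
Keep $M$ of its points and apply the map $y\mapsto(y,\sqrt{\rho^2-\|y\|^2})$, which does not decrease distances. This gives a set $\cV\subset\R^{n+1}$ of points of norm $\rho$ satisfying \eqref{eq:separation}.

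The points of $\cV+\cV$ have squared norm at most $4\rho^2=R^2-r^2$. Appending a vector of norm $r$ in $\R^{d-n-1}$ places them in the shell. Lemma \ref{lem:code} with $q=n$, together with $\binom{2n+1}{n}\le8^n$, shows that the number of queries exceeds
\[
 10^{-5}\,8^{-n}x^{n/4}\ge x^{n/8}.
\]
This covers every order $q\le n$, and $n\ge c\min\{d,\Gamma\}$.

It remains to check that $n\log x\ge c\cE$. If $n=d-2$, then $n\ge d/3$ and $x^2\ge1+x\ge1+\Gamma/d$, so $n\log x\ge\cE/6$. Otherwise $n\log x\ge n\ge\Gamma/(2x_0)\ge\cE/(2x_0)$.
\end{proof}

The next Lemma is the Girsanov and martingale argument of \cite{benton,kellermann}, written on our time scale.

\begin{lemma}\label{lem:euler}
Let $h=1/K$ and $t_k=kh$. Let $\hat m_t$ be uniformly bounded, possibly randomized estimators with $\E\|\hat m_{t_k}(Y_{t_k})-m_{t_k}(Y_{t_k})\|^2\le\delta^2$ for all $k<K$. Let $y_0=0$ and $y_{k+1}\sim\cN(y_k+h\hat m_{t_k}(y_k),hI_d)$. Then
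\[
 \TV(\mathrm{Law}(y_K),\pi)^2\le\tfrac12(\delta^2+hR^2).
\]
\end{lemma}

\begin{proof}
The scheme is the restriction to the grid of a diffusion with piecewise constant drift. Fix the random seeds of the estimators. Both this drift and the one in \eqref{eq:sde} are bounded, so Girsanov's theorem applies. Averaging over the seeds, by convexity of the relative entropy, we obtain
\begin{align*}
 \mathrm{KL}(\pi\,\|\,\mathrm{Law}(y_K))
 &\le\frac12\sum_{k<K}\int_{t_k}^{t_{k+1}}\E\|m_t(Y_t)-\hat m_{t_k}(Y_{t_k})\|^2\,dt\\
 &\le\delta^2+h\sum_{k<K}\E\|m_{t_{k+1}}(Y_{t_{k+1}})-m_{t_k}(Y_{t_k})\|^2\le\delta^2+hR^2.
\end{align*}
The last two steps use that $m_t(Y_t)$ is a martingale of norm at most $R$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:slips}]
Here $\cE=d\log(3/2)$, so the first claim follows from Theorem \ref{thm:main}. For the second, project the estimator onto the ball of radius $\sqrt d$, which does not increase its error. By Lemma \ref{lem:euler} with $K=4d$, we obtain a sampler with $4dN$ queries and TV error at most $\sqrt{5/8}<0.9$. Hence $4dN\ge e^{cd}$, and we decrease $c$.
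\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:components}]
For the upper bound, write $L(x)=e^{\Lambda(x)}=\sum_iw_ie^{\ip x{z_i}}$, and draw a Gaussian vector $\zeta$. Almost surely, the numbers $\lambda_i=e^{\ip\zeta{z_i}}$ are distinct. Since Vandermonde matrices are invertible, the values $L(j\zeta)=\sum_iw_i\lambda_i^j$ for $0\le j<2\ell$ determine the pairs $(w_i,\lambda_i)$. For the same reason, the gradients $\nabla L(j\zeta)=\sum_iw_iz_i\lambda_i^j$ then determine the means $z_i$. The mixture is now known.

For the lower bound we use Behrend's set \cite{behrend}. Let $n=\lceil\sqrt{\log\ell}\rceil$ and $H=\lfloor\ell^{1/n}/2\rfloor\ge\ell^{1/n}/4$. The squared norm takes at most $nH^2$ values on $\{1,\dots,H\}^n$. Some sphere therefore contains
\[
 M\ge H^{n-2}/n\ge\ell e^{-C\sqrt{\log\ell}}
\]
of these points. Multiplying them by $\sqrt{6\log\ell}$ gives a set $\cV$ satisfying \eqref{eq:separation}. The set $\cV+\cV$ has at most $(2H)^n\le\ell$ points, all of norm at most $e^{C\sqrt{\log\ell}}$. Apply Lemma \ref{lem:code} with $q=1$.
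\end{proof}

\subsection{Proof of Theorem \ref{thm:reject}}

We treat an $\eta$-accurate oracle, which includes the exact case. Let $\hat\Lambda$ and $\hat g$ be the versions of $\Lambda$ and $g$ computed from it. For a path $(y_0,\dots,y_K)$ with $y_0=0$, write
\[
 \delta_k=y_{k+1}-y_k,\qquad g_k=g(y_k),\qquad \hat g_k=\hat g(y_k)=g_k+e_k,
\]
so that $\|e_k\|\le\eta$. Let $P$ be the law of $(Y_{kh})_{k\le K}$. Under $P$ we have $\delta_k=hZ+\sqrt h\,G_k$, where the $G_k$ are independent standard Gaussians, independent of $Z$. The main part of the logarithmic weight is
\[
 S_1\coloneqq\sum_{k<K}\Big(b_k+\frac h2\|g_k\|^2\Big),\qquad b_k\coloneqq\Lambda(y_{k+1})-\Lambda(y_k)-\ip{g_k}{\delta_k}.
\]

\begin{lemma}\label{lem:weight}
With $K$ as in Theorem \ref{thm:reject}, we have $P(S_1>R^2/2+1)\le\varepsilon/8$.
\end{lemma}

\begin{proof}
Put $\bar R=1+R$, $\theta=2\log(8/\varepsilon)$ and $\lambda=1/(32h\bar R^2)$. The choice of $K$ gives $4096\,\theta h\bar R^4\le1$, and hence $\lambda\ge\theta\ge1$.

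Let $\E_k$ denote expectation given $Z,y_0,\dots,y_k$. Let $[\,\cdot\,]$ denote the average over $z\sim\nu_{y_k}$. Put $\zeta=z-g_k$ and $T=\ip\zeta{\delta_k}$. Then $\|\zeta\|\le2R$ and $[\zeta]=0$. By \eqref{eq:tilt} and Jensen's inequality, $b_k=\log[e^T]\ge0$.

We first bound the mean of $b_k$. Let $U=h\ip\zeta Z+h\|\zeta\|^2/2$, so that $\E_ke^T=e^U$ and $|U|\le4hR^2\le1$. By Jensen's inequality and $e^U\le1+U+U^2$,
\[
 \E_kb_k\le\log[e^U]\le\frac h2\big[\|\zeta\|^2\big]+16h^2R^4.
\]
Since $[\|\zeta\|^2]+\|g_k\|^2=[\|z\|^2]\le R^2$, this yields
\begin{equation}\label{eq:mean}
 \E_kb_k+\frac h2\|g_k\|^2\le\frac{hR^2}2+16h^2\bar R^4.
\end{equation}

Next we bound an exponential moment. The inequality $e^x\le x+e^{x^2}$ and $[T]=0$ give $e^{b_k}\le[e^{T^2}]$. As $\lambda\ge1$, it follows that $e^{\lambda b_k}\le[e^{\lambda T^2}]$. For fixed $\zeta$ we have $T^2\le8h^2R^4+8hR^2\xi^2$, where $\xi$ is standard normal under $\E_k$. Therefore
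\[
 \E_ke^{\lambda b_k}\le e^{1/4}\,\E e^{\xi^2/4}=e^{1/4}\sqrt2\le2.
\]
Because $b_k\ge0$ and $\theta\le\lambda$, comparing power series shows that
\[
 \E_ke^{\theta b_k}\le1+\theta\E_kb_k+\frac{\theta^2}{\lambda^2}\big(\E_ke^{\lambda b_k}-1\big)\le\exp\big(\theta\E_kb_k+1024\,\theta^2h^2\bar R^4\big).
\]
We insert \eqref{eq:mean} and iterate over $k$, which gives
\[
 \E e^{\theta S_1}\le\exp\big(\theta R^2/2+16\,\theta h\bar R^4+1024\,\theta^2h\bar R^4\big)\le e^{\theta R^2/2+\theta/2}.
\]
By Markov's inequality, the probability in question is at most $e^{-\theta/2}=\varepsilon/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reject}]
Let $\tilde P$ be the law of one proposed path, and define
\[
 S^*=\Lambda(y_K)-\Lambda(0)-\sum_{k<K}\Big(\ip{\hat g_k}{\delta_k}-\frac h2\|\hat g_k\|^2\Big).
\]
The number $S$ computed by the algorithm uses $\hat\Lambda$ in place of $\Lambda$, so $|S-S^*|\le2\eta$.

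We compute densities with respect to the random walk with increments $\cN(0,hI_d)$. The density of $\tilde P$ is the exponential of the sum above. The density of $P$ is
\[
 \int e^{\ip{y_K}z-\|z\|^2/2}\,\mu(dz)=\gamma\,e^{\Lambda(y_K)-\Lambda(0)},\qquad\gamma\coloneqq\int e^{-\|z\|^2/2}\,\mu(dz)\le e^{-r^2/2}.
\]
Hence $dP/d\tilde P=\gamma e^{S^*}$.

Expanding $\hat g_k=g_k+e_k$, we find that under $P$,
\[
 S^*=S_1-\sqrt h\sum_{k<K}\ip{e_k}{G_k}+h\sum_{k<K}\Big(\frac12\|e_k\|^2-\ip{e_k}{Z-g_k}\Big).
\]
The last term is at most $\eta^2/2+2R\eta\le1/4$. The middle term has conditionally Gaussian increments, whose variances add up to at most $\eta^2$. It exceeds $1/2$ with probability at most $e^{-1/(8\eta^2)}\le8\eta^2\le\varepsilon/50$. Put $\tau=R^2/2+2$. Using Lemma \ref{lem:weight} and $2\eta\le1/10$, we conclude that $P(S>\tau)\le\varepsilon/4$.

The sub-probability law of a path that is proposed and accepted is
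\[
 \min\{1,e^{S-\tau}\}\,d\tilde P=\gamma^{-1}e^{-\tau+2\eta}\,\psi\,dP,\qquad\psi\coloneqq\exp\big(\min\{\tau,S\}-S^*-2\eta\big).
\]
We have $\psi\le1$ everywhere and $\psi\ge e^{-4\eta}$ on $\{S\le\tau\}$. Thus $P(\psi)\ge(1-4\eta)(1-\varepsilon/4)\ge1-\varepsilon/2$.

Conditional on acceptance, the path has law $\psi\,dP/P(\psi)\ge\psi\,dP$, which is within TV distance $\varepsilon/2$ of $P$. Each attempt is accepted with probability at least $e^{-\Gamma-2}/2$, so all $J$ attempts fail with probability at most $\varepsilon/2$. Under $P$, the endpoint has law $\pi$. This proves the error bound. The number of queries is at most $J(K+1)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lowdim}}

\begin{proof}[Proof of Lemma \ref{lem:lowdim}]
Let $\delta=\varepsilon/(4(1+R))$, $p_1=\lceil2e\Gamma\rceil$, $p_2=\lceil\log_2(2/\delta)\rceil$ and $p=p_1+p_2$. For $t\in[0,1]$, the function
\[
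 F_t(z)=\sum_{j=0}^p\frac{((1-t)a(z))^j}{j!}
\]
is a polynomial of degree at most $2p$. On the shell,
\[
 \big|F_t(z)-e^{(1-t)a(z)}\big|\le\sum_{j>p}(e\Gamma/j)^j\le2^{-p}\le\delta/2.
\]

Define $\varphi_t$ by replacing each coordinate $z_i$ in $F_t$ with $(e^{\kappa z_i}-1)/\kappa$. As $\kappa\to0$, this converges to $F_t$ uniformly in $\|z\|\le R$ and $t\in[0,1]$. For some $\kappa>0$ depending only on $d,r,R,\varepsilon$, we thus have $|\varphi_t-e^{(1-t)a}|\le\delta$ on the shell.

The function $\varphi_t$ is a linear combination of the exponentials $e^{\kappa\ip\alpha z}$ with $\alpha\in\mathbb N_0^d$ and $|\alpha|\le2p$. One evaluation of \eqref{eq:estimator} therefore takes at most $\binom{d+2p}{d}$ queries. By \eqref{eq:tilt} and \eqref{eq:denoiser},
\[
 \hat m_t(y)-m_t(y)=\frac{\int(z-m_t(y))\big(\varphi_t(z)-e^{(1-t)a(z)}\big)\,\nu_y(dz)}{\nu_y(\varphi_t)}.
\]
The denominator is at least $1-\delta$. The error is hence at most $2R\delta/(1-\delta)\le\varepsilon$ for every $y$. Lemma \ref{lem:euler} with $K=\lceil R^2/\varepsilon^2\rceil$ gives TV error at most $\varepsilon$.

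It remains to count. For $j\ge d$ we have $\binom{d+j+1}{d}\le2\binom{d+j}{d}$. Since $d\le2p_1\le13\Gamma$,
\[
 \binom{d+2p}{d}\le4^{p_2}\binom{d+2p_1}{d}\le\frac{16}{\delta^2}\Big(\frac{14e\Gamma}{d}\Big)^d\le\frac{16}{\delta^2}\Big(\frac{40\Gamma}{d}\Big)^d.
\]
Multiplying by $K$ proves the Lemma.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:code} and \ref{lem:exposure}}

\begin{proof}[Proof of Lemma \ref{lem:exposure}]
Let $\Pi$ be the orthogonal projection of $\R^\cV$ onto the space of restrictions to $\cV$ of functions in $W$. Then $\sum_v\Pi_{vv}\le\dim W$. Row $v$ of $\Pi$ has squared norm $\Pi_{vv}$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:projection}
 \tilde p(v)^2\le\Pi_{vv}\sum_{v'\in\cV}\tilde p(v')^2\qquad\text{for all }\tilde p\in W.
\end{equation}
Suppose that $p\in W$ witnesses the exposure of $v$. In particular, $p(2v)\ne0$. By translation invariance, we may apply \eqref{eq:projection} to $\tilde p=p(v+\cdot)$. The points $v+v'$ with $v'\ne v$ are distinct elements of $A$. Hence
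\[
 p(2v)^2\le\Pi_{vv}\Big(p(2v)^2+\sum_{z\in A}p(z)^2\Big)\le1001\,\Pi_{vv}\,p(2v)^2.
\]
Every exposed point thus has $\Pi_{vv}\ge1/1001$, and summing over these points proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Put $I=N\binom{n+q}{q}$ and assume that $I\le10^{-5}M$. We find a mixture on which the algorithm has TV error larger than $0.9$.

\medskip\noindent\emph{Step 1: the instances.}
Let $b=\sqrt{5\log M}$, and let $(\xi_z)_{z\in A}$ be independent standard normal variables. Define the signed measures
\[
 \nu^\circ=\sum_{z\in A}(b+\xi_z)\,\delta_z,\qquad\nu^v=\nu^\circ+\delta_{2v}\quad(v\in\cV).
\]
Call $\xi$ \emph{regular} if $|\xi_z|\le b$ for all $z$. Since $|A|\le M^2/2$, this fails with probability at most $M^2e^{-b^2/2}=M^{-1/2}\le0.01$.

For regular $\xi$, let $\mu^v$ be the probability measure proportional to $e^{\|z\|^2/2}\nu^v(dz)$, and let $\pi^v=\mu^v*\cN(0,I_n)$. A potential for $\pi^v$ is
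\[
 f(x)=\tfrac12\|x\|^2-\log L(x),\qquad L(x)=\int e^{\ip xz}\,\nu^v(dz).
\]

Let $D^2$ be the right-hand side of \eqref{eq:separation}. The points of $\cV$ have equal norm, so
\[
 \|v'+v''\|^2=\|2v\|^2-\|v'-v''\|^2\le\|2v\|^2-D^2\qquad\text{for }v'\ne v''.
\]
It follows that
\[
 \frac{\mu^v(A)}{\mu^v(\{2v\})}\le2b|A|\,e^{-D^2/2}\le\sqrt5\,e^{-11/2}<0.01.
\]

Let $U_v$ be the set of points strictly closer to $2v$ than to every $2v'$ with $v'\ne v$. These sets are disjoint. Each bounding hyperplane of $U_v$ is at distance at least $D$ from $2v$, so $\cN(2v,I_n)$ gives $U_v$ mass at least $1-Me^{-D^2/2}\ge0.99$. Therefore
\begin{equation}\label{eq:targetmass}
 \pi^v(U_v)\ge0.98\qquad\text{for all $v$ and all regular $\xi$.}
\end{equation}

\medskip\noindent\emph{Step 2: queries are linear measurements.}
We have $\partial^\alpha L(x)=\nu^v(z^\alpha e^{\ip xz})$. The $\binom{n+q}{q}$ numbers with $|\alpha|\le q$ determine the answer to a query at $x$. We can thus run the algorithm on any finitely supported signed measure $\nu$ by giving it these numbers. Wherever it is undefined, for instance if $L(x)\le0$, we let it output $0$. We pad every run to exactly $N$ queries.

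Fix the random seed of the algorithm. It then observes $\nu(p_1),\dots,\nu(p_I)$, where each test function $p_i$ is determined by the earlier observations. Put $W_i=\mathrm{span}\{p_1,\dots,p_i\}$. The space $W_I$ is a sum of spaces of the form
\[
 e^{\ip xz}\cdot\{\text{polynomials in $z$ of degree at most }q\},
\]
so it is translation invariant. Let $\Prob^\circ$ and $\Prob^v$ be the laws of the observations under $\nu^\circ$ and $\nu^v$, with $\xi$ Gaussian and not conditioned to be regular. Lemma \ref{lem:exposure} applies to every realization of $W_I$. Hence
\begin{equation}\label{eq:fewexposed}
 \frac1M\sum_{v\in\cV}\Prob^\circ(W_I\text{ exposes }v)\le\frac{1001\,I}{M}\le0.011.
\end{equation}

\medskip\noindent\emph{Step 3: an atom that is not exposed is concealed.}
We claim that, for every $v$,
\begin{equation}\label{eq:concealed}
 \TV(\Prob^\circ,\Prob^v)\le0.016+\Prob^\circ(W_I\text{ exposes }v).
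\end{equation}

Apply the Gram--Schmidt procedure to $p_1,p_2,\dots$ for the semi-inner product $\ip p{p'}_A=\sum_{z\in A}p(z)p'(z)$. We obtain functions $\bar p_i\in W_i$ whose restrictions to $A$ are mutually orthogonal. We normalize $\bar p_i$ if its restriction is nonzero, and otherwise call $i$ \emph{degenerate}. Each $\bar p_i$ is determined by the first $i-1$ observations. Given these, observing $\nu(p_i)$ is equivalent to observing
\[
 O_i=\nu(\bar p_i)-b\sum_{z\in A}\bar p_i(z).
\]
Under $\Prob^\circ$ we have $O_i=\ip\xi{\bar p_i}_A$. Under $\Prob^v$ we have $O_i=\ip\xi{\bar p_i}_A+s_i$, where $s_i=\bar p_i(2v)$.

The past reveals only the components of $\xi$ along the earlier $\bar p_j$. For non-degenerate $i$, the conditional law of $O_i$ is therefore $\cN(0,1)$ under $\Prob^\circ$ and $\cN(s_i,1)$ under $\Prob^v$.

Suppose that $W_i$ does not expose $v$. Then $s_j=0$ for every degenerate $j\le i$, so that $O_j=0$ under both laws. Moreover, the function $p=\sum_{j\le i}s_j\bar p_j\in W_i$ satisfies
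\[
 p(2v)=\ip pp_A=\sum_{j\le i}s_j^2.
\]
As $p(2v)^2\le10^{-3}\ip pp_A$, this sum is at most $10^{-3}$.

Stop the sequence $(O_i)$ just before the first index $i$ for which $W_i$ exposes $v$. Whether this happens at $i$ is determined by $O_1,\dots,O_{i-1}$. By the chain rule, the relative entropy between the two laws of the stopped sequence is half the expected sum of $s_i^2$ over the retained indices. This is at most $10^{-3}/2$. By Pinsker's inequality, the stopped sequences can be coupled to agree with probability at least $1-0.016$. If they agree and the sequence under $\Prob^\circ$ is never stopped, then all observations agree. This proves \eqref{eq:concealed}.

\medskip\noindent\emph{Step 4: conclusion.}
Let $\hat X$ be the output. Since the sets $U_v$ are disjoint, \eqref{eq:fewexposed} and \eqref{eq:concealed} give
\[
 \frac1M\sum_{v\in\cV}\Prob^v(\hat X\in U_v)\le\frac1M+0.016+0.011\le0.03.
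\]
This holds for every seed, and hence on average over the seed. Now condition on $\xi$ being regular. There are $v$ and a regular $\xi$ such that the algorithm, run on $\pi^v$, has its output in $U_v$ with probability at most $0.03/0.99<0.04$. By \eqref{eq:targetmass}, its TV error on this mixture is at least $0.94$.
\end{proof}

\section{Proof of Theorem \ref{thm:constant}}\label{app:constant}

For $\omega$ uniform on the unit sphere of $\R^d$, put $\Phi(s)=\Prob(\omega_1\ge s)$. We use the standard cap bound $\Phi(s)\le e^{-ds^2/2}$ for $s\ge0$. The density of $\omega_1$ is $c_d(1-s^2)^{(d-3)/2}$ with $c_d\ge c\sqrt d$. Integrating it over $[s,s+d^{-1/2}]$ gives
\begin{equation}\label{eq:cap}
 \Phi(s)\ge c\,\big(1-(s+d^{-1/2})^2\big)^{d/2}\qquad\text{for }0\le s\le1-d^{-1/2},\ d\ge3.
\end{equation}
Both upper bounds in Theorem \ref{thm:constant} follow from Theorem \ref{thm:reject}, so only the lower bounds remain.

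\begin{proof}[Proof of Theorem \ref{thm:constant}(a)]
Let $F=\min\{\Gamma/2,R^2/8\}$, which is at least $\Gamma/4$. Fix $0<\theta<1/4$ and set
\[
 M=\lfloor e^{(1-3\theta)F}\rfloor,\qquad n=\lceil4\theta^{-2}\log M\rceil,\qquad\rho^2=\frac{2F}{1+\theta}.
\]
Eventually $n<d$. Draw $M$ independent uniform points on the sphere of radius $\rho$ in $\R^n$. By the cap bound, a given pair has $|\ip v{v'}|>\theta\rho^2$ with probability at most $2M^{-2}$. By a union bound, there is a realization $\cV$ without such a pair. Its points satisfy
\[
 \|v-v'\|^2\ge2(1-\theta)\rho^2\ge4(1-2\theta)F\ge4\log M+4\theta F,
\]
which implies \eqref{eq:separation} for large $F$.

The squared norms on $\cV+\cV$ lie in $[2(1-\theta)\rho^2,4\rho^2]$. This interval has length $4F\le R^2-r^2$, and $4\rho^2\le8F\le R^2$. Appending a vector of norm $\sqrt{R^2-4\rho^2}$ thus places $\cV+\cV$ in the shell. Lemma \ref{lem:code} gives $Q_\varepsilon(d,r,R)\ge10^{-5}M/(n+1)$. Since $\theta$ is arbitrary, the claim follows.
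\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}(b)]
Let $\sigma_r$ be the uniform probability measure on the sphere of radius $r$. Draw $u$ uniformly from the sphere of radius $R$, and let $\mu=0.01\,\sigma_r+0.99\,\delta_u$. A potential for the target is $f_u=\frac12\|x\|^2-\log L_u$, where
\[
 L_u(x)=L_0(x)+99\,e^{\ip xu-\Gamma},\qquad L_0(x)=\int e^{\ip xz}\,\sigma_r(dz).
\]
Define $f_0$ from $L_0$ in the same way.

Put $\Gamma'=\Gamma-\log(99(1+2R)/\eta)=(1-o(1))\Gamma$, and define $s$ by $\Phi(s)=e^{-\Gamma'}$. The cap bound gives $s\to0$. Together with \eqref{eq:cap}, it then gives $ds^2/2=(1-o(1))\Gamma$.

Restricting the integral to a cap shows that $L_0(x)\ge e^{rs\|x\|-\Gamma'}$. Hence, whenever $\ip xu\le rs\|x\|$,
\[
 0\le\frac{L_u(x)}{L_0(x)}-1\le\frac{\eta}{1+2R}.
\]
At such points, $|f_u-f_0|\le\eta$. The gradient $\nabla\log L_u$ is a convex combination of $\nabla\log L_0$ and $u$, which both have norm at most $R$. The weight of $u$ is at most $\eta/(1+2R)$, so also $\|\nabla f_u-\nabla f_0\|\le\eta$. An $\eta$-accurate oracle may therefore answer according to $f_0$ at these points, and according to $f_u$ elsewhere.

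Run an algorithm with $N$ queries on $f_0$. Its queries and output are independent of $u$. By the cap bound, the run with the oracle above and the same seed is identical, except with probability at most
\[
 N\exp\Big(-\frac{ds^2r^2}{2R^2}\Big)=Ne^{-(1-o(1))\Gamma}.
\]

Finally, let $\gamma=R/(2\sqrt{R^2+d})$ and $U_u=\{x:\ip xu>\gamma R\|x\|\}$. For $X\sim\cN(u,I_d)$, both $\ip Xu/R^2$ and $\|X\|^2/(R^2+d)$ tend to $1$ in probability. The target thus gives $U_u$ mass at least $0.99-o(1)$. An output that is independent of $u$ lies in $U_u$ with probability at most $e^{-d\gamma^2/2}=o(1)$. If $N\le e^{(1-\theta)\Gamma}$ for a fixed $\theta>0$, then for some $u$ the TV error is at least $0.99-o(1)>\varepsilon$.
\end{proof}

\section{Proof of Proposition \ref{prop:tempering}}\label{app:tempering}

\begin{proof}[Proof of Proposition \ref{prop:tempering}]
Under $\cN(u,I_d)$ we have $\chi\to1/\sqrt2$ in probability. Under the rotation-invariant half of $\pi$ we have $\chi\to0$. This proves the first claim.

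For the second, write $\pi\propto\tilde\pi$, where
\[
 \tilde\pi(x)=e^{-\|x\|^2/2}\big(L_0(x)+e^{\ip xu}\big),\qquad L_0(x)=\E\,e^{\sqrt d\,\|x\|\omega_1}\in\big[1,e^{\sqrt d\,\|x\|}\big].
\]
Let $\mathbb B$ be the ball of radius $20\theta\sqrt d$ around the origin. We treat the parts of the bottleneck outside and inside $\mathbb B$ separately.

By \eqref{eq:cap}, we have $\Phi(3\theta)\ge e^{-20\theta^2d}$ for large $d$. For $x\notin\mathbb B$ with $\chi(x)\le2\theta$, it follows that
\[
 L_0(x)\ge e^{3\theta\sqrt d\,\|x\|-20\theta^2d}\ge e^{2\theta\sqrt d\,\|x\|}\ge e^{\ip xu}.
\]
Consider the radial function $\psi=(e^{-\|x\|^2/2}L_0)^\beta$. We have $\tilde\pi^\beta\le2\psi$ at these points, and $\tilde\pi^\beta\ge\psi$ everywhere. The part of the bottleneck outside $\mathbb B$ thus has tempered mass at most $2\Phi(\theta)\le2e^{-\theta^2d/2}$.

On $\mathbb B$ we have $\tilde\pi^\beta\le2e^{20\theta d}$. The volume of $\mathbb B$ is at most $(400e\theta^2)^{d/2}\int e^{-\|x\|^2/2}dx$. Since $\tilde\pi^\beta\ge e^{-\|x\|^2/2}$ everywhere, the tempered mass of $\mathbb B$ is at most
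\[
 2\big(400\,\theta^2e^{1+40\theta}\big)^{d/2}\le2\cdot5^{-d/2}.
\]
Adding the two bounds completes the proof.
\end{proof}

\end{document}
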